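\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\operatorname{\mathbf{E}}}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ans}{\operatorname{ans}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\eps}{\epsilon}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}

\title{Block subcubes and correlation bounds for\\ nearly linearly many polynomial threshold functions}
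\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove average-case lower bounds against arbitrary Boolean combinations of nearly linearly many polynomial threshold functions (PTFs) of polynomially large degree. Fix $\gamma>0$. If $sd^3\le n^{1-\gamma}$, then every Boolean function of $s$ degree-$d$ PTFs on $\{0,1\}^n$ has correlation $n^{-\Omega(\sqrt{\log n/\log\log n})}$ with the trace of the inverse in $\F_{2^n}$. For integer coefficients of at most $2^{n^{\gamma/2}}$ bits it is enough that $sd^2\le n^{1-\gamma}$. In both cases the PTFs may be chosen adaptively in a constant number of rounds. By comparison, average sensitivity gives no lower bound once $sd\ge\sqrt n$. As a consequence, for constant $h$ the same correlation bound holds against depth-$h$ $AC^0$ circuits of size $2^{n^{\gamma/(20h)}}$ augmented with $n^{1-\gamma}$ threshold gates of arbitrary weight.

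These results come from a structure theorem. Under the same hypotheses, the uniform distribution is close to a mixture of large affine subspaces on which all the PTFs are nearly constant, and both errors are smaller than any inverse polynomial. The main ingredients are a covering lemma for arbitrary families of low-degree polynomials, proved by counting dimensions, and an entropy argument that allows the lemma to be applied repeatedly without using up the variables.
\end{abstract}

\section{Introduction}

A function $g:\{0,1\}^n\to\{-1,1\}$ is a \emph{polynomial threshold function} (PTF) of degree $d$ if
\[
g(x)=\sign(p(x))
\]
for a real polynomial $p$ of degree at most $d$, where $\sign(0)=1$. Much of what is known about these functions comes from their stability under small changes of the input. Diakonikolas, Raghavendra, Servedio and Tan \cite{DRST09}, and independently Harsha, Klivans and Meka \cite{HKM09}, proved that PTFs of constant degree have sublinear average sensitivity. Kane \cite{Kan14} found the correct exponent, and a recent preprint \cite{Ope26} proves the bound $8d\sqrt n$, which is the asymptotic form of the Gotsman--Linial conjecture \cite{GL94}.

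The last bound implies that any function of $s$ degree-$d$ PTFs has correlation at most $8sd/\sqrt n$ with parity. This is as far as the argument can go. A single halfspace can have correlation $\Omega(1/\sqrt n)$ with parity, and $O(\sqrt n)$ halfspaces determine parity on $99\%$ of the inputs. In this paper we prove a different kind of stability, which persists for $s$ almost as large as $n$ and whose error is smaller than any inverse polynomial.

\subsection{PTF Queries and Block Subcubes}

An \emph{$(s,d,h)$-algorithm} examines $x\in\{0,1\}^n$ in $h$ rounds. In each round it chooses $s$ polynomials of degree at most $d$, depending arbitrarily on the answers from earlier rounds, and learns their signs at $x$. We write $\ans(x)\in\{-1,1\}^{sh}$ for the list of answers. The output is an arbitrary $\pm1$-valued function of $\ans(x)$. The case $h=1$ is a Boolean function of $s$ PTFs.

\begin{definition}
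Let $0<\gamma<1$ and $s,d\ge1$. An $(s,d,h)$-algorithm is \emph{$\gamma$-admissible} if either
\begin{enumerate}
\item[(i)] $sd^3\le n^{1-\gamma}$, with no restriction on the real coefficients; or
\item[(ii)] $sd^2\le n^{1-\gamma}$, and all coefficients are integers of at most $2^{n^{\gamma/2}}$ bits.
\end{enumerate}
\end{definition}

We identify $\{0,1\}^n$ with $\F_2^n$. A \emph{block subcube} of dimension $D$ is a set $x+\Span(v_1,\dots,v_D)$, where the $v_i$ are nonzero and have disjoint supports. Its \emph{width} is the total size of these supports. Random block subcubes are the device by which \cite[Section~7]{DRST09}, following Peres \cite{Per04}, pass from average sensitivity to noise sensitivity. There the blocks are chosen without looking at the function. Our starting point is the question of how much can be gained by letting them depend on it.

\subsection{Main Results: A Structure Theorem and a Correlation Bound}

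\begin{theorem}\label{thm:structure}
For every $0<\gamma<1$ and $h\ge1$ there is $c>0$ such that the following holds for all large $n$, with $\eps=n^{-c\sqrt{\log n/\log\log n}}$. For every $\gamma$-admissible $(s,d,h)$-algorithm there is a random block subcube $C$, of dimension $\lceil 2^{\sqrt{\log n}}\rceil$ and width at most $n^{1-c}$, such that for independent uniform points $y,y'$ of $C$:
\begin{enumerate}
\item the law of $y$ is within total variation distance $\eps$ of the uniform law on $\{0,1\}^n$;
\item $\Pr[\ans(y)\ne\ans(y')]\le\eps$.
\end{enumerate}
\end{theorem}

Identify $\F_2^n$ linearly with the field $\F_{2^n}$, and put
\[
\Inv_n(x)=(-1)^{\Tr(x^{-1})},
\]
where $\Tr$ is the trace to $\F_2$ and $0^{-1}=0$. This function is computable in polynomial time. The \emph{correlation} of two $\pm1$-valued functions $f,g$ is $|\E[f(x)g(x)]|$ for uniform $x$.

\begin{theorem}\label{thm:correlation}
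Fix $0<\gamma<1$ and $h\ge1$. The output of every $\gamma$-admissible $(s,d,h)$-algorithm has correlation at most $n^{-\Omega(\sqrt{\log n/\log\log n})}$ with $\Inv_n$.
\end{theorem}

At one end of the range, the theorem covers every function of $n^{0.99}$ PTFs of degree $n^{0.003}$. The number of PTFs cannot be raised to $n$, since $n$ halfspaces determine the input. At the other end it covers a single PTF of degree $n^{0.33}$, or of degree $n^{0.49}$ if its coefficients are integers of at most $2^{n^{0.01}}$ bits.

\subsection{Application: constant-depth circuits with many threshold gates}

One application of the sensitivity bounds in \cite{DRST09} was to $AC^0$ circuits containing a few threshold gates \cite{GS10}. Theorem~\ref{thm:correlation} gives a lower bound for this model with a nearly linear number of such gates.

\begin{theorem}\label{thm:circuits}
Fix $0<\gamma<1$ and $h\ge1$. Consider a circuit of depth $h$ and size at most $2^{n^{\gamma/(20h)}}$, made of AND, OR and NOT gates and at most $n^{1-\gamma}$ linear threshold gates, with unbounded fan-in and arbitrary real weights. Its correlation with $\Inv_n$ is at most $n^{-\Omega(\sqrt{\log n/\log\log n})}$.
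\end{theorem}

\paragraph{Related work.}
When $d$ is below a small multiple of $\log n$, Nisan \cite{Nis93} obtained lower bounds for PTF gates from multiparty communication complexity, with no restriction on adaptivity. That method loses a factor exponential in $d$. So does the restriction lemma of Kabanets, Kane and Lu \cite{KKL17}, which is the closest predecessor of Theorem~\ref{thm:structure} for PTFs. Cohen and Tal \cite{CT15} study affine subspaces on which polynomials over finite fields are constant. For $d\ge\log n$ we know of no published lower bound for an explicit function against functions of $n^{0.51}$ PTFs, even in the worst case.

Razborov and Viola \cite{RV13} discuss the difficulty of proving small correlation bounds once the degree reaches $\log n$. Over $\F_2$ this difficulty was recently overcome by Chattopadhyay, Hatami, Lee, Lovett, Tal and Viola \cite{CHL+26}. Their hard function is an XOR of $k$ majorities, which is itself a PTF of degree $k$, so it cannot play the same role here.

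For $AC^0$ with threshold gates, Beigel \cite{Bei94}, building on \cite{ABFR94}, treats size $2^{n^{o(1)}}$ with $n^{o(1)}$ majority gates. Kumar \cite{Kum25}, following Lovett and Srinivasan \cite{LS11}, treats size $n^{\Omega(\log n)}$ with $n^{0.99}$ symmetric gates or $n^{0.49}$ general threshold gates. For circuits of that size his correlation bounds are stronger than ours. Theorem~\ref{thm:circuits} allows exponential size and $n^{0.99}$ general threshold gates at the same time.

\subsection{Techniques}

A random restriction makes a PTF nearly constant except with a probability that is polynomially small. Restricting again helps little, because the first restriction has used up the variables. We instead keep the free variables and repeatedly redraw the blocks of a random block subcube. Each constant number of redrawings reduces the error by a factor $n^{-\Omega(1)}$.

\paragraph{Covering.}
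Take any family of low-degree polynomials, however large, and a random subcube with a small fraction of free coordinates. We show that, outside an event of probability $2^{-t}$, the points of the subcube fall into $2^{O(t)}$ classes, within each of which most of the polynomials barely change. The tiny exceptional probability lets us use this after conditioning on rare events. The proof is a dimension count in the tradition of \cite{Smo87,ABFR94}. It uses the Krawtchouk kernel familiar from coding theory \cite{MRRW77}, and rank bounds for entrywise products as in \cite{Alo09}. As we understand it, turning such a dimension count into a stability statement is also the idea behind \cite{Ope26}; we do not use that result. Very large coefficients are handled by a volume argument modeled on the outlier removal of Dunagan and Vempala \cite{DV04}.

\paragraph{Redrawing.}
We redraw the directions one at a time, so that each new direction joins two faces in the same class. The new face is a conditionally independent copy of the old one, as in entropy proofs of cases of Sidorenko's conjecture \cite{Sze14}; compare also the Ramsey bounds for blowups in \cite{FLW21}. The entropy lost in the successive steps only adds up. This is essential, since building a cube from scratch inside a dense set doubles the loss with every new direction.

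\paragraph{Concentrating the errors.}
Suppose $p$ is close to a number $c\ne0$ on most of a block subcube. The exceptional points are those where the polynomial $p/c-1$ is \emph{large}. Such events can be combined by summing high powers, and this lets us preserve them with an error that is small relative to their own probability. After a redrawing, nearly all exceptional points are therefore gathered on a few subcubes. On those we choose a new value of $c$ and begin again.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and states the results we cite. Section~\ref{sec:scales} proves a rank inequality, which Section~\ref{sec:cover} uses to prove the covering lemma. Section~\ref{sec:refine} describes the redrawing step. Theorem~\ref{thm:structure} is proved in Section~\ref{sec:main}, and Theorems~\ref{thm:correlation} and~\ref{thm:circuits} in Section~\ref{sec:apps}. Section~\ref{sec:discussion} lists some open questions.

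\section{Definitions and Background}\label{sec:prelim}

\subsection{Basic Definitions}

Logarithms, the entropy $H$, and the relative entropy $\KL$ are in base $2$. ``Degree $d$'' means degree at most $d$, and polynomials are regarded as real functions on the hypercube. Points are added modulo $2$. If $q$ has degree $d$, so does $x\mapsto q(x+z)$. For a set $T$ of coordinates, $\F_2^T$ is the space of vectors supported on $T$, and its cosets are called \emph{$T$-cubes}. We write $x_T$ and $x_{-T}$ for the parts of $x$ inside and outside $T$. A \emph{$\lambda$-random} subset contains each element independently with probability $\lambda$.

For $A\subseteq\{0,1\}^N$, let $\rk_k(A)$ be the dimension of the space of restrictions to $A$ of degree-$k$ polynomials. Thus $\rk_k(A)\le B_k$, where $B_k=\sum_{i\le k}\binom Ni$.

We use two elementary inequalities. A real symmetric matrix $M$ satisfies
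\begin{equation}\label{eq:trace}
\Big(\sum_xM_{xx}\Big)^2\le\operatorname{rank}(M)\sum_{x,y}M_{xy}^2 ,
\end{equation}
by Cauchy--Schwarz applied to its eigenvalues. For probability measures $\mu,\nu$ on a finite set, the negative part of $\log(\mu/\nu)$ has $\mu$-expectation at most $1$, so for $\theta>0$
\begin{equation}\label{eq:markov}
\mu\{\mu/\nu>2^\theta\}\le(\KL(\mu\|\nu)+1)/\theta .
\end{equation}

\subsection{Probabilistic and Algebraic Facts}

The first fact is a case of the two-function reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen. That inequality holds with exponents $p,p'\in(0,1)$ whenever $\varrho\le(1-p)(1-p')$, and we take $p=p'=1/4$.

\begin{fact}[\cite{MOS13}]\label{fact:reverse}
Let $\omega$ have independent coordinates drawn from a finite probability space. Obtain $\omega'$ by keeping each coordinate with probability $\varrho\le1/2$ and resampling it otherwise, independently. Then for all events $X,Y$,
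\[
\Pr[\omega\in X,\ \omega'\in Y]\ge\big(\Pr[\omega\in X]\Pr[\omega'\in Y]\big)^4 .
\]
\end{fact}

The next is the classical weight bound for halfspaces, applied with monomials as variables.

\begin{fact}[\cite{MTT61}]\label{fact:weights}
Every degree-$d$ PTF on $\{0,1\}^n$ is the sign of a degree-$d$ polynomial whose coefficients are integers of $n^{O(d)}$ bits.
\end{fact}

The last two facts are needed only in Section~\ref{sec:apps}.

\begin{fact}[Weil bound for rational functions, see \cite{MM91}]\label{fact:weil}
For every nonempty $S\subseteq\F_{2^n}$,
\[
\Big|\sum_{x\notin S}(-1)^{\Tr(\sum_{a\in S}(x+a)^{-1})}\Big|\le2(|S|-1)2^{n/2}+1 .
\]
\end{fact}

\begin{fact}[\cite{ABFR94}]\label{fact:probpoly}
For the AND or OR of $S\ge2$ bits and $0<\delta\le1/2$, there is a random real polynomial of degree $O(\log S\cdot\log(1/\delta))$ that agrees with the gate on each fixed input with probability at least $1-\delta$.
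\end{fact}

\section{Polynomials at Widely Separated Scales}\label{sec:scales}

Cutting a set into pieces can greatly increase the sum of the ranks. We show that it hardly does so when a low-degree polynomial has very different magnitudes on the pieces. The number of pieces plays no role.

\begin{lemma}\label{lem:scales}
Let $N\ge5$, let $q$ be a degree-$d$ polynomial with no zeros on $\{0,1\}^N$, and let $A_1,\dots,A_J$ be subsets of $\{0,1\}^N$ such that $|q(y)|\le2^{-N^3}|q(x)|$ whenever $y\in A_i$, $x\in A_j$ and $i<j$. Then for every $k\ge0$,
\[
\sum_{j=1}^J\rk_k(A_j)\le\Big(1+\frac1N\Big)\rk_{k+d}(A_1\cup\dots\cup A_J).
\]
\end{lemma}

\begin{proof}
Put $\Lambda=N^3$ and $U_j=A_1\cup\dots\cup A_j$. Let $\cL_j\subseteq\Z^{U_j}$ be the lattice of restrictions of degree-$(k+d)$ polynomials with integer coefficients. Let $R_j=\rk_{k+d}(U_j)$ be its rank and $V_j$ the logarithm of its covolume in its real span, with $R_0=V_0=0$. Some $R_J$ monomials generate a sublattice of $\cL_J$ of finite index, so Hadamard's inequality gives $V_J\le NR_J/2$.

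Let $\pi_j$ be the restriction map from the span of $\cL_j$ to the span of $\cL_{j-1}$. It is a contraction, its kernel has dimension $R_j-R_{j-1}$, and it maps $\cL_j$ onto $\cL_{j-1}$. The covolume of $\cL_{j-1}$ is that of $\cL_j$, divided by that of $\cL_j\cap\ker\pi_j$, and multiplied by the nonzero singular values $\sigma$ of $\pi_j$. A lattice of integer vectors has covolume at least $1$. Hence $V_j-V_{j-1}\ge\sum_\sigma\log(1/\sigma)$, a sum of nonnegative terms. It follows that any subspace on which $\pi_j$ has norm at most $2^{-\Lambda/4}$ has dimension at most
\begin{equation}\label{eq:increment}
(R_j-R_{j-1})+\frac4\Lambda(V_j-V_{j-1}).
\end{equation}

We now exhibit such a subspace. Consider the $0/1$ matrix that evaluates the multilinear monomials of degree at most $k$ on $A_j$. It has $r_j=\rk_k(A_j)$ nonzero singular values, each at most $2^N$. The product of their squares is a sum of squared minors, so it is at least $1$. Thus at most $2Nr_j/\Lambda$ of them are below $2^{-\Lambda/2}$. We obtain a space of degree-$k$ polynomials $u$, of dimension at least $(1-2N/\Lambda)r_j$, on which
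\[
\|u\|_{\ell_2(A_j)}\ge2^{-\Lambda/2}|u|\qquad\text{and}\qquad\|u\|_{\ell_2(U_{j-1})}\le2^N|u| .
\]
Here $|u|$ is the Euclidean norm of the coefficient vector. On this space the map $u\mapsto qu|_{U_j}$ is injective, and
\[
\|qu\|_{\ell_2(U_{j-1})}\le2^{-\Lambda+N+\Lambda/2}\|qu\|_{\ell_2(A_j)}\le2^{-\Lambda/4}\|qu\|_{\ell_2(U_j)} .
\]
So $(1-2N/\Lambda)r_j$ is at most \eqref{eq:increment}. Summing over $j$ gives $(1-2/N^2)\sum_jr_j\le(1+2/N^2)R_J$, which implies the lemma.
\end{proof}

\section{A Covering Lemma for Families of Polynomials}\label{sec:cover}

\begin{definition}
A \emph{test} of degree $d$ on $\{0,1\}^N$ is one of the following pseudometrics.
\begin{itemize}
\item The \emph{angle test} of a degree-$d$ polynomial $Q$ is
$\tau(x,y)=|\sin(\arctan Q(x)-\arctan Q(y))|$.
\item The \emph{scale test} of a degree-$d$ polynomial $q$ with no zeros is
$\tau(x,y)=\min\{1,\,N^{-5}\,|\log|q(x)/q(y)||\}$.
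\end{itemize}
\end{definition}

\begin{lemma}\label{lem:cover}
Let $N$ be larger than an absolute constant, let $d\ge1$ and $\eta>0$, and suppose
\[
\log N\le t\le\lambda N,\qquad 200\,d\sqrt{\lambda\log N}\le\eta^2\le1 .
\]
Let $\rho$ be any convex combination of degree-$d$ tests. Call $(x,T)$ \emph{light} if fewer than a $2^{-40t}$ fraction of the points $y\in x+\F_2^T$ satisfy $\rho(x,y)\le2\eta$. Then for uniform $x$ and an independent $\lambda$-random $T\subseteq[N]$,
\[
\Pr[(x,T)\text{ is light}]\le2^{-t}.
\]
\end{lemma}

We first show that close pairs are reasonably frequent in every dense set. The hypotheses of the lemma remain in force.

\begin{claim}\label{claim:pairs}
Let $A\subseteq\{0,1\}^N$ have density at least $2^{-t-1}$. There is $\sigma\in[\lambda,1-\lambda]$ such that, for uniform $x$ and a vector $e$ of independent bits of mean $\sigma$,
\[
\Pr[x\in A,\ \rho(x,x+e)\le\eta]\ge2^{-8t}.
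\]
\end{claim}

\begin{proof}
Put $\alpha=\sqrt{\lambda\log N}$, $k=\lfloor(1/2-\alpha)N\rfloor$ and $J=\lceil6t/\eta^2\rceil$. The hypotheses give $N^{-1/2}\le\alpha\le1/200$, $J\le N$ and $6\alpha Jd\le t/2$. For $i\ge k$ we have $\binom N{i+1}\le(1+6\alpha)\binom Ni$. Therefore
\begin{equation}\label{eq:growth}
B_{k+Jd}\le(N+1)\exp(t/2)\binom Nk\le2^{2t}B_k .
\end{equation}
Define
\[
K(e)=\frac1{B_k}\sum_{|S|\le k}(-1)^{\sum_{i\in S}e_i},\qquad \pi(e)=2^{-N}B_kK(e)^2 .
\]
By Parseval's identity $\pi$ is a probability distribution, and $\pi(e)$ depends only on the Hamming weight $|e|$. Hoeffding's inequality gives $\pi(e)\le2^{-N}B_k\le\exp(-2\alpha^2N)$. At most $2(N+1)^{\lambda N}\le2\exp(\alpha^2N)$ vectors have weight outside $[\lambda N,(1-\lambda)N]$. Since $\alpha^2N\ge t\log N$, their total $\pi$-measure is at most $2^{-6t}$.

Draw $J$ tests independently according to their weights in $\rho$. For each scale test drawn, cut the real line into windows of length $N^5$ with an independent uniform offset, and assign $x$ to the window containing $\log|q(x)|$. A \emph{cell} is a maximal set of points that share all their windows. Let $\psi(x,y)=0$ if $x,y$ lie in different cells, and otherwise let
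\[
\psi(x,y)=\prod_{\text{angle tests drawn}}\frac{1+Q(x)Q(y)}{\sqrt{1+Q(x)^2}\sqrt{1+Q(y)^2}} .
\]
An angle test $\tau$ contributes a factor $1-\tau^2$ to $\psi^2$. A scale test $\tau$ keeps $x,y$ together with probability $1-\tau\le1-\tau^2$. By independence and Jensen's inequality,
\begin{equation}\label{eq:psi}
\E[\psi(x,y)^2]\le(1-\rho(x,y)^2)^J .
\end{equation}

Remove from $A$ every point that lies in the initial segment of length $N^3$ of one of its windows, and call the remainder $A'$. A point is removed with probability at most $J/N^2\le1/2$, so $\E|A'|^2\ge|A|^2/4$.

Consider the symmetric matrix $M_{xy}=K(x+y)\psi(x,y)$ on $A'$. It has unit diagonal and is block diagonal, with one block for each cell $X$. Suppose $J'$ angle tests were drawn. After rescaling rows and columns, each row of a block is a polynomial in $y$ of degree $k+J'd$. We apply Lemma~\ref{lem:scales} once for each of the $J-J'$ scale tests, each time to all the pieces produced so far. Together with \eqref{eq:growth} this gives
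\[
\operatorname{rank}(M)\le\sum_X\rk_{k+J'd}(A'\cap X)\le(1+1/N)^JB_{k+Jd}\le3\cdot2^{2t}B_k .
\]
Now apply \eqref{eq:trace}, take expectations, and use \eqref{eq:psi}. For uniform $x$ and $e\sim\pi$ we obtain
\[
\E\big[\mathbf 1_A(x)(1-\rho(x,x+e)^2)^J\big]\ge\frac{(|A|/2^N)^2}{12\cdot2^{2t}}\ge2^{-5t}.
\]
Pairs with $\rho>\eta$ contribute at most $\exp(-6t)$ to the left side, and vectors $e$ of extreme weight contribute at most $2^{-6t}$. So for some integer $w\in[\lambda N,(1-\lambda)N]$, the event in the claim has probability at least $2^{-6t}$ when $e$ is uniform of weight $w$. Take $\sigma=w/N$. Independent bits of mean $\sigma$ have weight exactly $w$ with probability at least $1/(N+1)\ge2^{-2t}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Suppose the conclusion fails. Then the set
\[
A=\{x:\Pr_T[(x,T)\text{ is light}]\ge2^{-t-1}\}
\]
has density at least $2^{-t-1}$. Take $\sigma$ and $e$ from Claim~\ref{claim:pairs}.

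We couple $T$ and $e$, independently of $x$. Suppose first that $\sigma\le1/2$. Let $\omega,\omega'$ be as in Fact~\ref{fact:reverse}, with uniform coordinates in $[0,1]$ and $\varrho=(1/2-\sigma)/(1-\sigma)$. Put $T=\{i:\omega_i<\lambda\}$ and $e_i=\mathbf 1[\omega_i'<\sigma]$. Only the position of each coordinate relative to $\lambda$ and $\sigma$ matters, so the space is effectively finite. Because $\lambda\le\sigma$, we have
\[
\Pr[e_i=1\mid i\in T]=\varrho+(1-\varrho)\sigma=1/2 .
\]
If $\sigma>1/2$, use the same construction with $1-\sigma$ and complement $e$. In both cases, given $T$, the vector $e_T$ is uniform and independent of $e_{-T}$.

Let $y=x+e$. Fact~\ref{fact:reverse} for each fixed $x\in A$, followed by Jensen's inequality, gives
\[
\Pr[(x,T)\text{ is light},\ \rho(x,y)\le\eta]\ge2^{-4(t+1)}(2^{-8t})^4>2^{-40t}.
\]
On the other hand, condition on $T$, $x_{-T}$ and $y$. Then $x$ is uniform in its $T$-cube. The light points of this cube that lie within $\eta$ of $y$ are within $2\eta$ of one another. By the definition of lightness they form less than a $2^{-40t}$ fraction of the cube. This is a contradiction.
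\end{proof}

\section{Redrawing a Random Block Subcube}\label{sec:refine}

Fix $0<\beta<1$, let $n$ be large, and suppose $1\le d^2\le n^{1-\beta}$. In this section and the next we use the parameters
\begin{gather*}
L=\lceil\log^2n\rceil,\qquad D=\lceil2^{\sqrt{\log n}}\rceil,\qquad P=\Big\lfloor\frac14\sqrt{\frac{\beta\log n}{\log\log n}}\Big\rfloor,\qquad m=DL^P,\\
N=\lfloor n/m\rfloor,\qquad\lambda=n^{-\beta/2}/d^2,\qquad\eta=n^{-\beta/9},\qquad\xi=n^{-\beta/10}.
\end{gather*}
They satisfy
\begin{equation}\label{eq:params}
m=n^{o(1)},\qquad(1200m)^P=n^{\beta/8+o(1)},\qquad\lambda N=n^{1-\beta/2-o(1)}/d^2 .
\end{equation}
Fix disjoint sets $R_1,\dots,R_m\subseteq[n]$, each of size $N$.

\begin{definition}
For $I\subseteq[m]$, an \emph{$I$-frame} is a tuple $(x,(T_i,v_i)_{i\in I})$ with $x\in\{0,1\}^n$, $T_i\subseteq R_i$ and $v_i\in\F_2^{T_i}$. The $v_i$ are its \emph{directions}. Write $v_S=\sum_{i\in S}v_i$. A \emph{random vertex} of the frame is $x+v_S$ for a uniform $S\subseteq I$.

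Under the reference law $\nu_I$, the point $x$ is uniform, each $T_i$ is $\lambda$-random, and $v_i$ is uniform in $\F_2^{T_i}$, with $x$ and the pairs $(T_i,v_i)$ independent. A measure on $I$-frames is \emph{symmetric} if it is invariant under $x\mapsto x+v_i$ for every $i\in I$. Its \emph{shadow} is the marginal measure of $x$.
\end{definition}

For a symmetric measure, the shadow is also the law of a random vertex. Inequalities between measures are meant pointwise.

\begin{lemma}\label{lem:refine}
Let $L\le t\le n^{1-2\beta/3}/d^2$ and $|I|=gL$ with $g\ge1$. Let $\mu\le2^t\nu_I$ be a symmetric probability measure, and let $\cQ$ be a list of at most $n^2$ polynomials of degree $d$. There are at most $L$ symmetric measures, each on $G$-frames for some $G\subseteq I$ of size $g$ and each at most $2^{400gt}\nu_G$, with the following properties. Their total mass is at least $1-2^{-L}$, and the sum of their shadows is at most the shadow of $\mu$. Moreover, either one of the following can be arranged, where $\E'$ denotes integration against their sum and $y,y'$ are independent random vertices of the frame.
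\begin{enumerate}
\item[(a)] $\E'\#\{q\in\cQ:|q(y)|\le1,\ |q(y')|>2\}\le\xi\,\E_\mu\#\{q\in\cQ:|q(x)|>1\}+n^22^{-L}$.
\item[(b)] If no $q\in\cQ$ has a zero, $\E'\#\{q\in\cQ:|\log|q(y)/q(y')||>n^5\}\le\xi|\cQ|$.
\end{enumerate}
\end{lemma}

The important feature of (a) is that the error is proportional to the probability that the polynomials are large. In the proof we may assume that $\cQ$ is nonempty, since otherwise any list will do.

\subsection{The choice of tests}

For a subspace $W\subseteq\F_2^n$ we define a convex combination $\rho_W$ of tests. They are given by the formulas of Section~\ref{sec:cover}, now for polynomials in all $n$ variables.

In case (b), choose $(q,z)\in\cQ\times W$ uniformly and take the scale test of $q(x+z)$.

In case (a), put $\theta_a=2^{a/(2g)}$. Choose $a\in\{0,\dots,2g-1\}$ and $u\in\{1,2,4,\dots,2^L\}$ uniformly. Then choose $u$ independent uniform pairs $(q_j,z_j)\in\cQ\times W$, and take the angle test of
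\[
Q(x)=\sum_{j=1}^u\big(q_j(x+z_j)/\theta_{a+1/2}\big)^{4g(L+1)} .
\]

In both cases $\rho_W(x+z,x'+z)=\rho_W(x,x')$ for $z\in W$, and the tests have degree $d'=4g(L+1)d$. By \eqref{eq:params},
\[
200d'\sqrt{\lambda\log N}\le n^{-\beta/4+o(1)}\le\eta^2\qquad\text{and}\qquad 4t\le\lambda N .
\]
So Lemma~\ref{lem:cover} applies, with $4t$ in place of $t$, once all coordinates outside some $R_i$ are fixed.

\begin{claim}\label{claim:relative}
In case (a), let $\delta(x)$ be the fraction of pairs $(q,z)\in\cQ\times W$ with $|q(x+z)|>1$. Let $\phi_a(x,x')$ be the fraction with $|q(x+z)|\le\theta_a$ and $|q(x'+z)|>\theta_{a+1}$. Then for $0\le a<2g$,
\[
\phi_a(x,x')\le27g(L+1)\,\rho_W(x,x')\,\big(\delta(x)+\delta(x')+2^{-L}\big).
\]
\end{claim}

\begin{proof}
Let $\delta$ be the last factor, and let $u$ be the largest power of two not exceeding $\max\{1,1/(2\delta)\}$. Then $1/(4\delta)\le u\le2^L$ and $(u-1)\delta\le1/2$. The test uses these values of $a$ and $u$ with probability $1/(2g(L+1))$.

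Given this, consider the event that one sampled pair is counted by $\phi_a$ and every other pair has $|q|\le1$ at both points. The $u$ choices for the special pair give disjoint events. So the probability is at least $u\phi_a/2\ge\phi_a/(8\delta)$. On this event $0\le Q(x)\le u2^{-L-1}\le1/2$ and $Q(x')\ge2$, and the test has value at least $3/5$. Multiplying the three factors proves the claim.
\end{proof}

\subsection{One attempt}\label{sec:attempt}

Let $\mu_0\le2^{2t}\nu$ be a symmetric probability measure on $(G\cup I')$-frames, where $\nu=\nu_{G\cup I'}$, the sets $G$ and $I'$ are disjoint, and $|G|=g$. For ease of notation let $G=\{1,\dots,g\}$. We redraw $v_1,\dots,v_g$ in this order and change nothing else. Let $\mu_i$ be the law of the frame after step $i$. We maintain the property that $\mu_i$ is invariant under $x\mapsto x+v_j$ for every direction $v_j$ that has not been redrawn.

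\paragraph{Step $i$.}
Put $T=T_i$, and let $W$ be the span of $v_{i+1},\dots,v_g$ and the directions indexed by $I'$. Lightness refers to $\rho_W$ and the threshold $2^{-160t}$.

We partition each $T$-cube into classes. Its light points form one class. Among the other points choose a maximal set of centers at pairwise distance greater than $4\eta$, and assign each of these points to a center within distance $4\eta$. The balls of radius $2\eta$ around the centers are disjoint. So there are at most $2^{160t}+1$ classes, and all but the light class have diameter at most $8\eta$. Vectors in $W$ vanish on $R_i$, so $W$ acts freely on the $T$-cubes, and it preserves $\rho_W$. We choose the partition in one cube of each orbit and translate it to the others.

Let $Z$ denote all the data of the current frame except $x$ and $v_i$; it includes $T$. Draw $x'$ as a conditionally independent copy of $x$ given $Z$, $x_{-T}$, and the class of $x$. Replace $v_i$ by $x+x'$. By construction,
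\begin{equation}\label{eq:copy}
(x',Z)\text{ has the same law as }(x,Z).
\end{equation}
Translation by a direction still to be redrawn, or by one indexed by $I'$, preserves the law of $(x,Z)$ and permutes the classes. So it preserves the law of $(x,x',Z)$, and the required invariance holds.

\paragraph{The loss of entropy.}
Under $\mu_{i-1}$, invariance in direction $i$ gives
\[
H(v_i\mid x,Z)\le H\big((x+v_i)_T\mid x_{-T},Z\big)=H(x_T\mid x_{-T},Z).
\]
Under $\mu_i$,
\[
H(v_i\mid x,Z)=H(x_T\mid x_{-T},Z,\text{class of }x)\ge H(x_T\mid x_{-T},Z)-161t .
\]
The law of $(x,Z)$ is unchanged, and under $\nu$ the vector $v_i$ is uniform in $\F_2^T$ given $(x,Z)$. By the chain rule, $\KL(\mu_i\|\nu)\le\KL(\mu_{i-1}\|\nu)+161t$. Hence
\begin{equation}\label{eq:KL}
\KL(\mu_g\|\nu)\le163gt .
\end{equation}

\paragraph{The error along one edge.}
The law of $(x,T,W)$ at step $i$ is the one it had under $\mu_0$, because earlier steps changed only $v_1,\dots,v_{i-1}$. So Lemma~\ref{lem:cover} shows that $x$ is light with probability at most $2^{2t}2^{-4t}=2^{-2t}$. If $x$ is not light, then $\rho_W(x,x')\le8\eta$.

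Given $W$, the law of $(x,x')$ is invariant under translation by $W$. In case (a), put $\Gamma_0=\E_{\mu_0}\#\{q:|q(x)|>1\}$. Then $|\cQ|\E\delta(x)=|\cQ|\E\delta(x')=\Gamma_0$, and Claim~\ref{claim:relative} gives, for each $a$,
\begin{equation}\label{eq:edge}
\E\#\{q:|q(x)|\le\theta_a,\ |q(x')|>\theta_{a+1}\}\le O(gL\eta)(\Gamma_0+n^22^{-L})+n^22^{-2t}.
\end{equation}
The same holds with $x$ and $x'$ exchanged. In case (b), the scale tests of the polynomials in $\cQ$, evaluated at $(x,x')$, have expected sum at most $(8\eta+2^{-2t})|\cQ|$.

\paragraph{The error between two vertices.}
From now on $v_1,\dots,v_g$ denote the new directions. At step $j$ the data $Z$ include the new directions $v_1,\dots,v_{j-1}$. We may therefore use \eqref{eq:copy} to delete the largest element of a set $S\subseteq G$, and repeat. This shows that under $\mu_g$:
\begin{enumerate}
\item[(E1)] for $S\subseteq\{i+1,\dots,g\}$, the pair $(x+v_S,\,x+v_S+v_i)$ has the law of $(x,x')$ at step $i$;
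\item[(E2)] for $S\subseteq G$, the $I'$-frame $(x+v_S,(T_j,v_j)_{j\in I'})$ is distributed as the $I'$-marginal of $\mu_0$.
\end{enumerate}

Fix $S,S'\subseteq G$ and put $y=x+v_S$, $y'=x+v_{S'}$. Join each of $y,y'$ to $x$ by repeatedly deleting the \emph{smallest} element of its set. This gives a path $y=y_0,y_1,\dots$ ending at $y'$. It has at most $2g$ edges, all of the form (E1) up to orientation. If $|q(y)|\le1=\theta_0$ and $|q(y')|>2=\theta_{2g}$, then for some $a$ we have $|q(y_a)|\le\theta_a$ and $|q(y_{a+1})|>\theta_{a+1}$. So in case (a), by \eqref{eq:edge},
\begin{equation}\label{eq:patha}
\E\#\{q:|q(y)|\le1,\ |q(y')|>2\}\le O(g^2L\eta)(\Gamma_0+n^22^{-L})+2gn^22^{-2t}.
\end{equation}
In case (b), the triangle inequality for scale tests gives
\begin{equation}\label{eq:pathb}
\E\#\{q:|\log|q(y)/q(y')||>n^5\}\le2g(8\eta+2^{-2t})|\cQ| .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:refine}}

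Inequality \eqref{eq:KL} controls the density of $\mu_g$ only on average, whereas the lemma asks for a pointwise bound. We keep the part where the density is small, and make another attempt on the rest using fresh directions.

Let $\mathcal G$ be the set of frames where $\mu_g\le2^{400gt}\nu$. By \eqref{eq:markov} and \eqref{eq:KL}, $\mu_g(\mathcal G)\ge1/2$. Draw a frame from $\mu_g$ and a uniform $S\subseteq G$.
\begin{itemize}
\item On $\mathcal G$, output the $G$-frame $(x+v_S,(T_i,v_i)_{i\in G})$. The resulting measure is symmetric and at most $2^{400gt}\nu_G$. Its random vertices satisfy \eqref{eq:patha} or \eqref{eq:pathb}.
\item Off $\mathcal G$, retain the $I'$-frame $(x+v_S,(T_j,v_j)_{j\in I'})$. The resulting measure has mass at most $1/2$. It is symmetric, because $\mu_g$ and $\nu$, and hence $\mathcal G$, are invariant in the directions indexed by $I'$. By (E2) it is at most the $I'$-marginal of $\mu_0$.
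\end{itemize}
By (E2), the shadows of these two measures add up to the shadow of $\mu_0$.

Split $I$ into $L$ groups of size $g$, and start with $\mu$ as the retained measure. While its mass exceeds $2^{-L}$, normalize it, make an attempt with the next group as $G$, and scale both resulting measures back. The retained measure is always at most a marginal of $\mu$. Its normalized density is therefore at most $2^{t+L}\le2^{2t}$, as Section~\ref{sec:attempt} requires. Its mass at least halves in each attempt, so there are at most $L$ attempts.

The output measures have the required density, mass and shadows. In each attempt, $\Gamma_0$ times the retained mass is at most $\E_\mu\#\{q:|q(x)|>1\}$. Finally, $g^2L^2\eta=o(\xi)$ and $gL2^{-2t}=o(2^{-L})$. Summing \eqref{eq:patha} or \eqref{eq:pathb} over the attempts gives (a) or (b). \qed

\section{The Structure Theorem}\label{sec:main}

\subsection{Overview of proof}

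Put $\beta=\gamma/3$. Using Fact~\ref{fact:weights} in case (i), we may assume that all polynomials queried have integer coefficients. Replacing $p$ by $2p+1$ removes zeros without changing signs. So for large $n$ there is an integer $b\ge1$ such that every queried polynomial satisfies
\[
1\le|p(x)|\le2^{2^b}\ \text{ for all }x,\qquad\text{and}\qquad sd^2b\le n^{1-\beta}.
\]
Indeed $b=O(d\log n)$ in case (i) and $b=O(n^{\gamma/2})$ in case (ii).

Let $r=\lfloor c_1P\rfloor$ for a small constant $c_1=c_1(\gamma,h)>0$. Put $\kappa=2^{-r-1}$ and $t_0=s(b+r+3)+L$, and note that $1/\kappa=n^{o(1)}$. For $a\ne0$, let $\langle a\rangle$ be the result of rounding $a$ toward zero to the grid $\pm2^{\kappa\Z}$. Then $|a/\langle a\rangle-1|\le\kappa$, and a list of $s$ rounded values of queried polynomials can be written with $t_0$ bits.

A \emph{system of cost $t$} is a collection of at most $2^t$ symmetric measures $\mu_\ell\le2^t\nu_{I_\ell}$, indexed by \emph{labels} $\ell$. We require that all the $I_\ell$ have the same size, and that the shadows sum to at most the uniform distribution. In this section $\E$ denotes integration against $\sum_\ell\mu_\ell$, and $y,y'$ are independent random vertices of the frame. We start from the single measure $\nu_{[m]}$, with cost $t_0$, and use two operations.

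\begin{description}
\item[Record.] Choose a random vertex $y'$, and append to the label at most $t_0$ bits determined by the label and $y'$. This splits each $\mu_\ell$ into symmetric parts. The cost at most doubles.
\item[Redraw.] Discard the labels of mass less than $2^{-2t}$. Normalize each remaining $\mu_\ell$, apply Lemma~\ref{lem:refine} with parameter $3t$ and a list $\cQ$ that may depend on $\ell$, and scale back. Append to the label the index of the resulting part. The cost is multiplied by at most $1200m$, the number of directions is divided by $L$, and at most $2\cdot2^{-L}$ of the mass is lost.
\end{description}

We perform at most $P$ operations. By \eqref{eq:params} the cost never exceeds
\begin{equation}\label{eq:cost}
t_0(1200m)^P\le n^{1-7\beta/8+o(1)}/d^2 ,
\end{equation}
so Lemma~\ref{lem:refine} always applies. We will use repeatedly that \emph{neither operation increases the integral of a nonnegative function of the old label and $y$.}

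In the next two claims, each label specifies $s$ of the algorithm's polynomials, $p_1,\dots,p_s$. The first claim finds approximate values for a chosen subset of them, with an error proportional to the size of the subset. The second drives the error down.

\begin{claim}\label{claim:centers}
Suppose each label also specifies a set $\cA\subseteq[s]$, and let $\Gamma=\E|\cA|$. After $O(1/\beta)$ operations, the labels specify numbers $c_j\ne0$ for $j\in\cA$ such that
\[
\E\#\{j\in\cA:|p_j(y)/c_j-1|>2\kappa\}\le\xi^{1/3}\Gamma+n^32^{-L}.
\]
\end{claim}

\begin{claim}\label{claim:signs}
After $O(r/\beta)$ operations, the labels specify signs $\sigma_1,\dots,\sigma_s$ such that
\[
\E\#\{j:\sign(p_j(y))\ne\sigma_j\}\le n^{-\Omega(\beta r)} .
\]
\end{claim}

\subsubsection{Proof of Theorem~\ref{thm:structure} assuming Claims~\ref{claim:centers} and~\ref{claim:signs}}

Apply Claim~\ref{claim:signs} once for each round. In each round use the polynomials that the algorithm would query if the earlier answers were those specified by the label. If $c_1$ is small enough, this takes at most $P$ operations. Each final label specifies a full list of answers. If this list differs from $\ans(y)$, then in the first round where they differ we used the correct polynomials. So the two lists differ on a set of measure at most $h\,n^{-\Omega(\beta r)}$.

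The final frames have at least $D$ directions; forget all but $D$ of them. Under the reference law, each of the events $v_i=0$ and $|T_i|>2\lambda N$ has probability at most $\exp(-\lambda N/3)$. If $t$ is the final cost, the frames on which one of these events occurs have mass at most $2^{2t}\cdot2D\exp(-\lambda N/3)$. By \eqref{eq:params} and \eqref{eq:cost} this is at most $2^{-L}$. Discard these frames.

Each remaining frame spans a block subcube of dimension $D$ and width at most $2\lambda ND\le2n^{1-\beta/2}$. The total mass is at least $1-(2P+1)2^{-L}$, and the measure of a random vertex is at most the uniform distribution. Normalizing gives the random subcube $C$. Since $r=\Omega(\sqrt{\log n/\log\log n})$, both conclusions hold for a small enough $c=c(\gamma,h)$. \qed

\subsection{Proof of Claim~\ref{claim:centers}}

For the current values $c_j$, write
\[
\Phi(w)=\E\#\{j\in\cA:|\log|p_j(y)/c_j||>w\}.
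\]

\paragraph{Finding the rough scale.}
Redraw using (b) with $\cQ=(p_j)_{j\in\cA}$, and record $c_j=\langle p_j(y')\rangle$. Then $\Phi(n^6)\le\xi\Gamma$.

\paragraph{Narrowing the range.}
Given a bound on $\Phi(w)$ with $w>10$, put $w'=\max\{10,w\sqrt\xi\}$. Redraw using (a) with the polynomials $q=p_j/(2^ac_j)$, where $j\in\cA$ and $a$ ranges over the multiples of $w'/4$ in $[-2w,2w]$. There are at most $17\xi^{-1/2}$ of these for each $j$.

Suppose that $\log|p_j/c_j|$ lies in $[-w,w]$ at both $y$ and $y'$, and that its two values differ by more than $w'/2$. Let $a$ be the least multiple of $w'/4$ that is at least the smaller value. The corresponding $q$ has $|q|\le1$ at one of the two points and $|q|>2$ at the other. So after recording the new values $c_j=\langle p_j(y')\rangle$ we have
\[
\Phi_{\rm new}(w')\le2\Phi(w)+2\big(17\sqrt\xi\,\Gamma+n^22^{-L}\big).
\]
After $O(1/\beta)$ such steps, $\Phi(10)\le O_\beta(\sqrt\xi\,\Gamma+n^22^{-L})$.

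\paragraph{Finding the sign and the value.}
Redraw using (a) with the polynomials $q=(p_j/a-1)/\kappa$, where $j\in\cA$ and $a\in\pm2^{\kappa\Z}$ satisfies $|\log|a/c_j||\le11$. There are $O(1/\kappa)$ of these for each $j$. If $|\log|p_j(y')/c_j||\le10$, then $a=\langle p_j(y')\rangle$ is one of the listed values, and the corresponding $q$ has $|q(y')|\le1$. Record $\langle p_j(y')\rangle$ as the final value of $c_j$. The quantity in the claim is then at most
\[
\Phi(10)+O(\xi/\kappa)\Gamma+n^22^{-L}\le\xi^{1/3}\Gamma+n^32^{-L}
\]
for large $n$. \qed

\subsection{Proof of Claim~\ref{claim:signs}}

At stage $i$ the labels specify numbers $c_1,\dots,c_s\ne0$, and we track
\[
\Psi_i=\E\#\{j:|p_j(y)/c_j-1|>2^i\kappa\}.
\]
Start with all $c_j=1$, so that $\Psi_1\le s$.

To pass from stage $i$ to stage $i+1$, redraw using (a) with the polynomials $q_j=(p_j/c_j-1)/(2^i\kappa)$. Record the set $\cA=\{j:|q_j(y')|>1\}$. Then
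\[
\E|\cA|\le\Psi_i\qquad\text{and}\qquad\E\#\{j\notin\cA:|p_j(y)/c_j-1|>2^{i+1}\kappa\}\le\xi\Psi_i+n^22^{-L}.
\]
Keep $c_j$ for $j\notin\cA$, and use Claim~\ref{claim:centers} to replace $c_j$ for $j\in\cA$. The operations of that claim do not increase the second integral above. Hence
\[
\Psi_{i+1}\le2\xi^{1/3}\Psi_i+2n^32^{-L}.
\]
Since $s\le n$ and $r\to\infty$, we get $\Psi_r\le s(2\xi^{1/3})^{r-1}+4n^32^{-L}\le n^{-\Omega(\beta r)}$. Finally $2^r\kappa=1/2$, so $p_j(y)$ has the sign of $c_j$ for every $j$ not counted by $\Psi_r$. Take $\sigma_j=\sign(c_j)$. \qed

\section{Application to Lower Bounds}\label{sec:apps}

\subsection{Proof of Theorem~\ref{thm:correlation}}

Take $c$, $\eps$ and $C$ from Theorem~\ref{thm:structure}, and keep $D$ and $L$ as before. Call a block subcube of dimension $D$ and width at most $n^{1-c}$ \emph{biased} if the mean of $\Inv_n$ on it exceeds $2^{-L}$ in absolute value. We show by the moment method of Davenport and Erd\H os \cite{DE52} that the biased subcubes cover very few points.

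Fix a $D$-dimensional subspace $V$ and let $k=2\lceil n^{1-c/2}\rceil$. Expand the $k$-th power of $\E_{v\in V}\Inv_n(x+v)$ as an average over $k$-tuples from $V$. The tuples in which every element occurs an even number of times form at most a $(k2^{-D})^{k/2}$ fraction. For any other tuple, apply Fact~\ref{fact:weil} to the set of elements of odd multiplicity, and bound the at most $k$ omitted terms trivially. This gives
\[
\E_x\big(\E_{v\in V}\Inv_n(x+v)\big)^k\le(k2^{-D})^{k/2}+4k2^{-n/2}.
\]
We have $L=o(D)$ and $kL=o(n)$. So by Markov's inequality, the mean exceeds $2^{-L}$ in absolute value on at most a $2^{-k}$ fraction of the cosets of $V$. At most $(nD+1)^{n^{1-c}}\le2^{k/2}$ subspaces $V$ arise from block subcubes of the given width. Thus the union of all biased subcubes has density at most $2^{-k/2}$.

If $C$ is biased then $y$ lies in this union, so $\Pr[C\text{ is biased}]\le2^{-k/2}+\eps$. Let $F$ be the output of the algorithm. The two conclusions of Theorem~\ref{thm:structure} give
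\[
|\E_x[\Inv_n(x)F(x)]|\le4\eps+|\E[\Inv_n(y)F(y')]|\le5\eps+2^{-L}+2^{-k/2},
\]
where the last step uses the independence of $y$ and $y'$ given $C$. \qed

\subsection{Proof of Theorem~\ref{thm:circuits}}

Put $\delta=\gamma/(20h)$. By Fact~\ref{fact:probpoly}, each AND and OR gate has a random polynomial of degree $O(n^{2\delta})$ with error $2^{-2n^\delta}$. By a union bound and averaging, we can fix these polynomials so that, for all but a $2^{-n^\delta}$ fraction of inputs $x$, each agrees with its gate on the values that the gate actually receives.

Suppose the outputs of the threshold gates at depth less than $i$ are given as constants. Composing the fixed polynomials expresses each wire entering a threshold gate at depth $i$ as a polynomial in $x$ of degree $d=O(n^{2\delta})^h$. The gate is then a degree-$d$ PTF, and we query it in round $i$. One more round reads the output wire.

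This is an $(s,d,h+1)$-algorithm with $s\le n^{1-\gamma}$, and it agrees with the circuit on all but a $2^{-n^\delta}$ fraction of inputs. For large $n$ we have $sd^3\le n^{1-\gamma/2}$, so Theorem~\ref{thm:correlation} applies. \qed

\section{Discussion}\label{sec:discussion}

The extra factor of $d$ for unrestricted coefficients has a single source: recording the magnitude of $p(y)$ may take about $d\log n$ bits. Lemma~\ref{lem:scales} suggests that most of these bits should cost nothing. We expect that $sd^2\le n^{1-\gamma}$ suffices in general, but have not proved it.

The error in Theorem~\ref{thm:correlation} is quasipolynomially small, and we do not expect its exponent to be optimal. A much stronger bound would have major consequences. By \cite{BT94}, every function in $ACC^0$ is a linear combination, with bounded coefficients, of quasipolynomially many PTFs of polylogarithmic degree. A function with correlation $2^{-(\log n)^{\omega(1)}}$ with all such PTFs therefore lies outside $ACC^0$.

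Finally, the proof of Theorem~\ref{thm:structure} does not give an efficient way to find the subcubes. An algorithmic version might lead to faster counting algorithms for the circuits of Theorem~\ref{thm:circuits}.

\end{document}
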